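# A Short Proof of the Sample Complexity of Lipschitz Constant Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Roberts and Calliess determined how many samples are needed to learn the Lipschitz constant of a function with bounded second derivatives, both without noise and under Gaussian noise. They also showed that their local least squares algorithm, LCLS, attains these rates. We give a short and elementary proof of the full result for the same algorithm. The lower bounds use one family of bumps, the pigeonhole principle and the Cauchy–Schwarz inequality. Every upper bound comes from one deterministic inequality for the least squares slope. In both directions, random sampling is handled by the binomial moment generating function. Beyond basic calculus, linear algebra and probability, only Hoeffding's inequality is used. All bounds are explicit at finite sample size.

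## 1 Introduction

Methods in global optimisation (Shubert (1972)), system identification (Milanese and Novara (2004)) and bandit theory (Bubeck et al. (2011)) take a Lipschitz constant as input. When the constant is unknown it must be learned from evaluations of the function, classically as the largest observed difference quotient (Strongin (1973)).

Huang, Roberts and Calliess (2023), henceforth HRC, found the cost of this task. Their algorithm LCLS fits an affine function on each cell of a partition and reports the steepest fit. Their main result consists of their Theorems 2.2, 2.5 and 3.15 and Remark 3.12, which we collect in one statement. The notation is defined in Section 2.1.

**Theorem 1.1** *(Main Theorem, HRC) Let $\mathcal X=[0,M]^d$ and $p\in\{1,2\}$, and let the target function range over $C^2(\mathcal X,K)$.*

1. *(Noiseless) For $0<\epsilon<MK$, the number of queries needed to estimate $L_p^*(f)$ with error less than $\epsilon$ is of order $(MK/\epsilon)^d$.*
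2. *(Noisy) Assume Gaussian noise and uniform sampling, and fix $\delta\in(0,1)$. As $\epsilon\to0$, the number of samples needed to find $\hat x$ with $\mathrm{Loss}(\hat x,f)\le\epsilon$ with probability at least $1-\delta$ is of order*
$$n_\epsilon:=\frac{\sigma^2M^dK^{d+2}\log(MK/\epsilon)}{\epsilon^{d+4}}.$$

*The implied constants depend only on $d$. LCLS attains both rates, the second with failure probability tending to zero.*

Much of the original proof goes into showing that a random sample fills every cell, and then every ball of a cover of every cell. The other known route to such rates is sup-norm estimation of derivatives (Stone (1982), Paquier et al. (2026)), which controls a random matrix uniformly over a continuum of locations. Neither step is needed. A cell that receives $k$ points gives a bad slope with probability at most $Ce^{-\tau k}$, *for every $k\ge0$*, and the average of this bound over $k$ has a closed form. The same formula with a positive exponent gives the lower bound.

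### 1.1 Contributions and Outline

1. Section 2 gives the lower bounds. The noiseless bound has a better constant than that of HRC. The noisy bound also covers estimation of the Lipschitz constant itself, whereas HRC treat only the search problem.
2. Section 3 gives the upper bounds for LCLS. The same argument recovers HRC's consistency and finite sample guarantees (their Theorems 3.7 and 3.10 and Corollaries 3.9 and 3.16), with constants at least as good.
3. Section 4 credits the ingredients and compares the proof with earlier ones.

The complete proofs are in Appendices A and B.

## 2 Assumptions and Lower Bounds

### 2.1 Basic Assumptions

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with non-empty interior. The class $C^2(\mathcal X,K)$ consists of the functions that are $C^2$ near $\mathcal X$ and whose second partial derivatives are at most $K$ in absolute value on $\mathcal X$. Let $p\in[1,\infty]$ have conjugate exponent $q$. The best Lipschitz constant of $f$ for $\|\cdot\|_p$ is
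$$L_p^*(f)=\max_{x\in\mathcal X}\|\nabla f(x)\|_q .$$
Here "$\le$" is Hölder's inequality along segments, and "$\ge$" follows from directional derivatives at interior points and continuity.

An algorithm observes $y_i=f(x_i)+\xi_i$ for $i=1,\dots,n$. A *learning algorithm* returns a number $\hat L$. A *search algorithm* returns a point $\hat x\in\mathcal X$ and pays
$$\mathrm{Loss}(\hat x,f)=L_p^*(f)-\|\nabla f(\hat x)\|_q .$$
In the noiseless setting $\xi_i=0$. Otherwise each result names which of the following it uses.

**Assumption 1** *(Gaussian Noise) The $\xi_i$ are independent $N(0,\sigma^2)$ variables, independent of the inputs.*

**Assumption 2** *(Uniform Sampling) The inputs are independent and uniform on $\mathcal X=[0,M]^d$.*

Under Assumption 2, the number $k$ of inputs in a set of relative volume $\pi$ is binomial. Hence, for every real $\lambda$,
$$\mathbb E\,e^{\lambda k}=\big(1+\pi(e^\lambda-1)\big)^n\le\exp\big(n\pi(e^\lambda-1)\big).\tag{1}$$

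For the rest of this section $\mathcal X=[0,M]^d$, the exponent $p$ is arbitrary, and
$$R:=\Big(\frac{MK}{16\epsilon}\Big)^d .$$

### 2.2 Noiseless Setting

**Theorem 2.1** *(Lower Bound – Noiseless) Let $L\ge0$, $\epsilon>0$ and $n\ge1$. Suppose a deterministic learning algorithm makes at most $n$ queries, possibly adaptively, and has error less than $\epsilon$ on every $f\in C^2(\mathcal X,K)$ with $L_p^*(f)\in\{L,L+2\epsilon\}$. Then $n\ge R$.*

**Remark 2.2** *(The Statement in HRC)* Theorem 2.2 of HRC is printed with a supremum over functions whose Lipschitz constant is exactly $L$. On that class the constant answer $L$ makes no error, so the statement cannot be meant literally. Their proof compares the values $L$ and $L+2\epsilon$, and this is the form stated above. Their constant is $1/(20d^{1/p-1/2})$ for $p\in\{1,2\}$, where ours is $1/16$.

### 2.3 Noisy Setting

**Theorem 2.3** *(Lower Bound – Noisy) Let Assumptions 1 and 2 hold, let $0<\epsilon\le MK/16$, and put $t=\big(11\epsilon^2/(\sigma K)\big)^2$.*

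1. *Let $\delta\in(0,1)$. If a search algorithm has $\mathbb P(\mathrm{Loss}(\hat x,f)>\epsilon)\le\delta$ for all $f\in C^2(\mathcal X,K)$, then*
$$n\ \ge\ \frac{R\,\log\big((1-\delta)^2R\big)}{e^t-1}.\tag{2}$$
2. *Let $\delta\in(0,\frac12)$. If a learning algorithm has $\mathbb P(|\hat L-L_p^*(f)|>\epsilon)\le\delta$ for all such $f$, then (2) holds with $1-2\delta$ in place of $1-\delta$.*

For fixed $\delta$ and $\epsilon\to0$, the right side of (2) is asymptotic to $\frac{d}{121\cdot16^d}\,n_\epsilon$. This is the lower bound in Theorem 1.1(2). If the failure probability is at most $\delta$ only in the limit, as in HRC's Theorem 2.5, apply (2) with $(1+\delta)/2$.

## 3 Upper Bounds for LCLS

### 3.1 Overview

Let $\mathcal H$ be a finite partition of $\mathcal X$ into compact convex cells with disjoint non-empty interiors. A sample on a common boundary is assigned to one of the adjacent cells.

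> **Algorithm** *(LCLS, HRC)* For each $H\in\mathcal H$, let $\hat\beta_H$ be the slope of the least squares affine fit to the samples in $H$, chosen arbitrarily if it is not unique. Return $\hat L=\max_H\|\hat\beta_H\|_q$ and a point $\hat x$, such as the centre, of a maximising cell.

Both outputs are controlled by the gradient error
$$\mathcal E:=\max_{H\in\mathcal H}\ \max_{z\in H}\ \|\hat\beta_H-\nabla f(z)\|_2 .$$
Put $\kappa=d^{\max\{1/q-1/2,\,0\}}$, so that $\|\cdot\|_q\le\kappa\|\cdot\|_2$, with $\kappa=1$ when $p\le2$. The numbers $\hat L$ and $L_p^*(f)$ are the maxima of $\|\hat\beta_H\|_q$ and $\|\nabla f(z)\|_q$ over pairs $(H,z)$ with $z\in H$. These two quantities differ by at most $\kappa\mathcal E$ at every pair, and $\hat x$ with its cell maximises the first. Therefore
$$|\hat L-L_p^*(f)|\le\kappa\mathcal E,\qquad \mathrm{Loss}(\hat x,f)\le2\kappa\mathcal E.\tag{3}$$

### 3.2 General Partitions

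This subsection and Corollary 3.2 are not needed for Theorem 1.1. They show that the argument also gives HRC's other statistical guarantees for LCLS.

For a cell $H$, let $\Delta_H$ be its Euclidean diameter, $w_H$ the diameter of its largest inscribed ball, and $k_H$ its number of samples. As in HRC, set
$$a=\max_H\frac{\Delta_H^2}{w_H},\qquad b=\max_H\frac{|\mathcal H|}{k_Hw_H^2}.$$

**Assumption 3** *(Covering) The inputs are fixed in advance, and $\eta\in(0,1]$. Every cell $H$ has $k_H\ge1$ and is covered by balls of radius $w_H/8$, each containing at least $\eta k_H$ of the inputs of $H$.*

**Assumption 4** *(General Noise) The $\xi_i$ are centred and uncorrelated, with variance at most $\sigma^2$.*

**Theorem 3.1** *(General Error Bound) Under Assumptions 3 and 4, for every $f\in C^2(\mathcal X,K)$ and $u>0$,*
$$\mathbb P\Big(\mathcal E>\sqrt{2/\eta}\;dKa+u\Big)\le\frac{8d\sigma^2b}{\eta u^2}.$$
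*Under Assumption 1 the right side may be replaced by $2d\sum_H\exp\big(-\eta k_Hw_H^2u^2/(16d\sigma^2)\big)$.*

By (3), $\hat L\to L_p^*(f)$ in probability along any sequence of partitions with $\eta$ fixed, $a\to0$ and $b\to0$. Without noise, $a\to0$ suffices and the convergence is deterministic.

### 3.3 Regular Partitions and Sample Complexity

Now cut $[0,M]^d$ into $I^d$ cubes of side $h=M/I$. Each statement holds for all $f\in C^2(\mathcal X,K)$.

**Corollary 3.2** *(Finite Sample Guarantees) Let Assumption 3 hold and let $I\ge3\kappa d^2MK/(\sqrt\eta\,\epsilon)$. Then $|\hat L-L_p^*(f)|\le\epsilon$ with probability at least $1-\delta$, provided that every cell has*
$$k_H\ \ge\ \frac{32\,d\kappa^2\sigma^2I^2}{\eta M^2\epsilon^2}\times\begin{cases}I^d/\delta&\text{under Assumption 4,}\\ 2\log(2dI^d/\delta)&\text{under Assumption 1.}\end{cases}$$

**Theorem 3.3** *(Upper Bound – Noiseless) Let $0<\epsilon<MK$ and $I=\lfloor\kappa d^2MK/\epsilon\rfloor+1$. For each cube, query its $2^d$ vertices. Then LCLS has error less than $\epsilon$ and makes at most $(4\kappa d^2MK/\epsilon)^d$ queries.*

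Theorems 2.1 and 3.3 give Theorem 1.1(1).

**Theorem 3.4** *(Upper Bound – Noisy) Let Assumptions 1 and 2 hold. Let $p\le2$, $\delta\in(0,1)$ and $I\ge8d^2MK/\epsilon$, and put $\tau=\min\{1,h^2\epsilon^2/\sigma^2\}/(1152d^2)$. If*
$$n\ \ge\ \frac{I^d\,\log(6d^2I^d/\delta)}{1-e^{-\tau}},\tag{4}$$
*then with probability at least $1-\delta$ both $\mathrm{Loss}(\hat x,f)\le\epsilon$ and $|\hat L-L_p^*(f)|\le\epsilon/2$.*

Take $I=\lceil AMK/\epsilon\rceil$ for any constant $A\ge8d^2$. This includes the partition of HRC's Theorem 3.15, where $A$ depends only on $d$ and exceeds $16d^{5/2}$. Take also $\delta=\epsilon/(MK)$. As $\epsilon\to0$,
$$1-e^{-\tau}\sim\frac{\epsilon^4}{1152\,d^2A^2\sigma^2K^2},$$
so the right side of (4) is asymptotic to $1152\,d^2(d+1)A^{d+2}\,n_\epsilon$, while $\delta\to0$. Together with Theorem 2.3, this gives Theorem 1.1(2).

## 4 Connections to Related Work

**Origin of the ingredients.** The individual tools are classical. The contribution is to assemble them so that the long parts of the earlier proofs disappear.

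- Hiding a bump where no query falls is standard (Novak (1988)). Our noiseless lower bound is HRC's argument with a polynomial bump.
- The second moment bound for the search problem is a form of the $\chi^2$ method (Tsybakov (2009, Theorem 2.6), Venkataramanan and Johnson (2018)).
- The mixture argument in Theorem 2.3(2) follows Tsybakov (2009, Section 2.7.4). Akhavan et al. (2022) apply it to disjoint bumps for the minimum value of a regression function.
- Viewing least squares as a projection and conditioning on cell counts are textbook devices (Györfi et al. (2002)).

**The proof of HRC.** HRC analyse the mean and the fluctuation of the regression coefficients in separate lemmas, and split the search loss into four terms. Lemma B.1 holds at all points of a cell at once, so together with (3) it replaces these steps. Their two-level occupancy argument, with its covering numbers, binomial tail bounds and products of conditional probabilities, becomes one use of Hoeffding's inequality followed by (1). Fano's lemma and the Kullback–Leibler computation are replaced by Cauchy–Schwarz and (1).

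**Nonparametric regression.** The sup-norm rate for derivatives goes back to Stone (1982), and Cattaneo et al. (2020) give a general theory for partitioning estimators. The closest recent result is that of Paquier et al. (2026), on minimising a partial derivative over a Hölder ball. They treat all degrees of smoothness, using a moving-window estimator, a uniform eigenvalue bound imported from Chhor et al. (2024), and a Fano argument. Our proof needs only finitely many scalar averages per cell.

**Bandits.** Bubeck et al. (2011, Lemmas 1 and 2) give a short analysis of a Lipschitz estimator built from differences of cell averages, which already yields an upper bound of order $\epsilon^{-d-4}\log(1/\epsilon)$. It assumes $p=\infty$, bounded observations and a prescribed number of samples per cell. It does not cover LCLS, independent uniform sampling, or lower bounds for this problem.

## 5 Conclusions

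Up to constants depending on $d$, the bounds (2) and (4) are the same expression as $\epsilon\to0$. There are about $(MK/\epsilon)^d$ cells, and one sample has squared signal-to-noise ratio about $\epsilon^4/(\sigma K)^2$. The sample complexity is the number of cells, times its logarithm, divided by that ratio. Formula (1) gives necessity at $\lambda=t$ and sufficiency at $\lambda=-\tau$.

## A Proofs: Lower Bounds

**Lemma A.1** *(Bumps) Let $0<\epsilon\le MK/16$. There are $J\ge R$ disjoint sets $Q_j\subset\mathcal X$, each of relative volume at most $1/R$, and functions $g_j\in C^2(\mathcal X,K)$ such that:*

1. *$g_j$ and $\nabla g_j$ vanish on $\mathcal X\setminus Q_j$;*
2. *$|g_j|\le11\epsilon^2/K$;*
3. *$\partial_1g_j>2\epsilon$ at some point of $\mathcal X$.*

**Proof** Let $\psi(v)=\max\{1-v^2,0\}^3$, a $C^2$ function on $\mathbb R$. On $[-1,1]$,
$$\psi'(v)=-6v(1-v^2)^2,\qquad\psi''(v)=6(1-v^2)(5v^2-1).$$
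Thus $|\psi|\le1$, $|\psi'|\le2$, $|\psi''|\le6$ and $|\psi'(\pm\frac12)|=27/16$.

Put $r=8\epsilon/K\le M/2$. The lattice $2r\mathbb Z^d$ has $(\lfloor M/(2r)\rfloor+1)^d\ge R$ points $c_j$ in $\mathcal X$. Writing coordinates as superscripts, define
$$Q_j=\{x\in\mathcal X:\|x-c_j\|_\infty<r\},\qquad g_j(x)=\pm\frac{Kr^2}{6}\prod_{\ell=1}^d\psi\Big(\frac{x^{(\ell)}-c_j^{(\ell)}}{r}\Big).$$
The $Q_j$ are disjoint and have volume at most $(2r)^d=M^d/R$. The bounds on $\psi$ give $g_j\in C^2(\mathcal X,K)$ and $|g_j|\le32\epsilon^2/(3K)$, and property 1 is clear. At least one of the points $c_j\pm\frac r2e_1$ lies in $\mathcal X$. At that point $|\partial_1g_j|=\frac{Kr}{6}\cdot\frac{27}{16}=\frac94\epsilon$, and we choose the sign of $g_j$ to make this derivative positive. ∎

**Proof of Theorem 2.1 (Lower Bound – Noiseless).** Suppose $n<R$. Then $R>1$, so Lemma A.1 applies. Run the algorithm on $f_0(x)=Lx^{(1)}$. Some $Q_j$ receives no query. For $\theta\in[0,1]$, the function $f_0+\theta g_j$ lies in $C^2(\mathcal X,K)$ and gives the same answers, hence the same queries and the same output. Its Lipschitz constant is continuous in $\theta$, equals $L$ at $\theta=0$, and exceeds $L+2\epsilon$ at $\theta=1$. It therefore equals $L+2\epsilon$ for some $\theta$. No output is at distance less than $\epsilon$ from both $L$ and $L+2\epsilon$. ∎

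**Proof of Theorem 2.3 (Lower Bound – Noisy).** Let $\mathbb P_0$ and $\mathbb P_j$ be the laws of the data, together with any internal randomness of the algorithm, under $f=0$ and $f=g_j$. The likelihood ratio is
$$\Lambda_j=\frac{d\mathbb P_j}{d\mathbb P_0}=\exp\Big(\sigma^{-2}\sum_i\big(y_ig_j(x_i)-\tfrac12g_j(x_i)^2\big)\Big).$$
Integrating out the Gaussian variables $y_i$ gives
$$\mathbb E_0[\Lambda_j\Lambda_{j'}]=\mathbb E\exp\Big(\sigma^{-2}\sum_ig_j(x_i)g_{j'}(x_i)\Big).\tag{5}$$
For $j=j'$, the exponent is at most $t$ times the number of inputs in $Q_j$. By (1),
$$\mathbb E_0\Lambda_j^2\le V:=\exp\big((e^t-1)n/R\big).$$

*Part 1.* Since the $Q_j$ are disjoint, some $j$ has $\mathbb P_0(\hat x\in Q_j)\le1/R$. For the target $g_j$, every point outside $Q_j$ has loss greater than $2\epsilon$. By Cauchy–Schwarz,
$$1-\delta\le\mathbb P_j(\hat x\in Q_j)=\mathbb E_0\big[\Lambda_j\mathbf 1_{\{\hat x\in Q_j\}}\big]\le\sqrt{V/R}.$$
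This rearranges to (2).

*Part 2.* For $j\ne j'$, the right side of (5) equals $1$. So under $\mathbb P_0$ the $\Lambda_j$ are uncorrelated with mean $1$, and their average $\bar\Lambda$ has variance at most $V/R$. The event $B=\{\hat L>\epsilon\}$ satisfies $\mathbb P_0(B)\le\delta$, and $\mathbb P_j(B)\ge1-\delta$ for every $j$. Hence
$$1-2\delta\le\mathbb E_0\big[(\bar\Lambda-1)\mathbf 1_B\big]\le\sqrt{V/R}.\qquad∎$$

## B Proofs: Properties of LCLS

### B.1 Technical Lemma

**Lemma B.1** *(Slope Inequality) Let a cell $H$ of diameter $\Delta$ contain inputs $x_1,\dots,x_k$ with mean $\bar x$ and noise vector $\xi\in\mathbb R^k$. Suppose all eigenvalues of the empirical covariance $\frac1k\sum_i(x_i-\bar x)(x_i-\bar x)^\top$ are at least $s^2$, where $s>0$. Then*
$$\max_{z\in H}\|\hat\beta_H-\nabla f(z)\|_2\le\frac{dK\Delta^2}{2s}+W,\qquad W:=\frac{\|\Pi\xi\|_2}{s\sqrt k},$$
*where $\Pi$ is an orthogonal projection of rank $d$ determined by the inputs. Given the inputs, for all $u>0$,*
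$$\mathbb P(W>u)\le\begin{cases}d\sigma^2/(ks^2u^2)&\text{under Assumption 4,}\\ 2d\exp\big(-ks^2u^2/(2d\sigma^2)\big)&\text{under Assumption 1.}\end{cases}\tag{6}$$

**Proof** Let $Z$ be the matrix with rows $(x_i-\bar x)^\top$, so that $\|Zv\|_2\ge s\sqrt k\,\|v\|_2$ for all $v$. Let $\Pi$ project onto its column space. That space is orthogonal to the constant vectors, so the least squares slope satisfies $Z\hat\beta_H=\Pi y$.

Fix $z\in H$. Taylor's formula at $z$ gives
$$y=(\text{a constant vector})+Z\nabla f(z)+\rho+\xi,\qquad|\rho_i|\le\tfrac K2\|x_i-z\|_1^2\le\tfrac12dK\Delta^2 .$$
Applying $\Pi$ yields
$$Z\big(\hat\beta_H-\nabla f(z)\big)=\Pi\rho+\Pi\xi .$$
The first claim follows because $\|\Pi\rho\|_2\le\|\rho\|_2\le\frac12\sqrt k\,dK\Delta^2$.

In an orthonormal basis of the column space, $\Pi\xi$ has $d$ centred coordinates, each of variance at most $\sigma^2$. Markov's inequality for $\|\Pi\xi\|_2^2$ gives the first case of (6). Under Assumption 1 the coordinates are $N(0,\sigma^2)$. If $W>u$, one of them exceeds $su\sqrt{k/d}$ in absolute value, and the Gaussian tail bound gives the second case. ∎

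### B.2 Proofs of the Sample Complexity Upper Bounds

For a cube of side $h$ we have $\Delta^2=dh^2$.

**Proof of Theorem 3.3 (Upper Bound – Noiseless).** The vertices of a cube have empirical covariance $\frac{h^2}4\mathrm{Id}$. Lemma B.1 with $s=h/2$ and $W=0$ gives $\mathcal E\le d^2Kh<\epsilon/\kappa$, and (3) bounds the error. The number of queries is $(2I)^d$, and $I\le2\kappa d^2MK/\epsilon$. ∎

**Proof of Theorem 3.4 (Upper Bound – Noisy).** We use the inequality of Hoeffding (1963): the mean of $k$ independent variables with values in $[-1,1]$ differs from its expectation by more than $\theta$ with probability at most $2e^{-k\theta^2/2}$.

Call a cube $H$ *bad* if $\|\hat\beta_H-\nabla f(z)\|_2>\epsilon/2$ for some $z\in H$. Fix $H$ and condition on the set of indices whose inputs fall in $H$. Let $k$ be its size. We claim that
$$\mathbb P(H\text{ is bad}\mid k)\le6d^2e^{-\tau k}.\tag{7}$$
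This is trivial for $k=0$, so let $k\ge1$.

Rescale $H$ to $[-1,1]^d$. The inputs become independent copies of a uniform vector $U$, with mean $0$ and covariance $\frac13\mathrm{Id}$. Apply Hoeffding's inequality with $\theta=1/(24d)$ to the at most $2d^2$ variables $U^{(\ell)}$ and $U^{(\ell)}U^{(m)}$. Except with probability at most $4d^2e^{-k/(1152d^2)}$, all their empirical means are within $\theta$ of their expectations.

On that event, each entry of the empirical covariance is within $\theta+\theta^2\le2\theta$ of the corresponding entry of $\frac13\mathrm{Id}$. Its eigenvalues are therefore at least $\frac13-2d\theta=\frac14$. In the original scale, Lemma B.1 applies with $s=h/4$. Its first term is $2d^2Kh\le\epsilon/4$, and by (6), given the inputs,
$$\mathbb P(W>\epsilon/4)\le2d\exp\Big(-\frac{kh^2\epsilon^2}{512\,d\sigma^2}\Big).$$
Adding the two failure probabilities proves (7).

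Now average (7) over $k$, using (1) with $\lambda=-\tau$ and $\pi=I^{-d}$, and sum over the cubes:
$$\mathbb P(\mathcal E>\epsilon/2)\le6d^2I^d\exp\big(-(1-e^{-\tau})\,n/I^d\big).$$
By (4) this is at most $\delta$, and (3) with $\kappa=1$ finishes the proof. ∎

This completes the proof of Theorem 1.1.

### B.3 Proofs of the Further Guarantees

**Proof of Theorem 3.1 (General Error Bound).** Fix a cell, drop the subscript $H$, and let $c$ be the centre of its inscribed ball. For a unit vector $v$, each of the points $c\pm\frac w2v$ lies in a ball of the cover, and these balls have diameter $w/4$. So at least $\eta k$ inputs satisfy $\langle v,x-c\rangle\ge w/4$, and at least $\eta k$ satisfy $\langle v,x-c\rangle\le-w/4$.

Form $\lceil\eta k\rceil$ disjoint pairs, with one input of each kind. Each pair contributes at least $\frac12(w/2)^2$ to $\sum_i\langle v,x_i-\bar x\rangle^2$. Thus Lemma B.1 applies with $s^2=\eta w^2/8$, and its first term is at most $\sqrt{2/\eta}\,dKa$. Summing (6) over the cells gives both bounds. ∎

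**Proof of Corollary 3.2 (Finite Sample Guarantees).** Here $w_H=h$ and $a=dh$, so the condition on $I$ gives $\sqrt{2/\eta}\,dKa\le\epsilon/(2\kappa)$. Apply Theorem 3.1 with $u=\epsilon/(2\kappa)$. In each case the condition on $k_H$ makes the failure probability at most $\delta$. Conclude by (3). ∎

**Remark B.2** *(Comparison of Constants)* The first case of Corollary 3.2 has the same condition on $k_H$ as HRC's Theorem 3.10, and has $3d^2$ in place of their $8d^{5/2}$ in the condition on $I$.

In their Corollary 3.16, $\kappa=1$, $\delta<\frac12$ and $3<I\le2C_1MK/\epsilon$, where $C_1=16d^{5/2}/\sqrt\eta$. Since $\log\frac1{1-\delta}\le2\delta$, their sample size condition implies
$$k_H\ge\frac{256\,d\sigma^2I^2}{\eta M^2\epsilon^2}\log\frac{2I^d}{\delta}.$$
As $d\le I^d$, this implies the condition in our second case.
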